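\documentclass{svproc}
\usepackage{amsmath,amssymb,url}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tok}{\mathrm{tok}}
\newcommand{\net}{\mathrm{in}}

\title{Constant-Factor Online Rounding for Time-Varying Multi-Robot Coverage with $(1+\epsilon)m$ Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Rounding for Time-Varying Coverage}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study coverage on metric graphs, such as sampled non-convex environments, when the event distribution changes over time and robots pay for travel. The problem becomes convex if robots may be divided into fractions. The standard way to recover whole robots without seeing the future loses a factor logarithmic in the size of the graph. We remove this loss by using slightly more robots. Our randomized, centralized, online algorithm uses $\lfloor(1+\epsilon)m\rfloor$ robots to follow any fractional $m$-robot trajectory that is independent of its random choices. For non-decreasing sub-additive sensing functions, its sensing cost at every stage is $O(1/\epsilon)$ times the fractional cost. Its expected travel is at most $(2/\epsilon)^{O(1)}(L+m\Delta)$, where $L$ is the fractional travel and $\Delta$ is the diameter. With the same extra robots and additive term, we obtain constant-factor approximations to the optimal adaptive policy for coverage and for the $k$-server problem, under arbitrarily correlated demand given by a scenario tree.
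\end{abstract}

\section{Introduction}

In coverage control, robots are placed so that events tend to occur close to one of them~\cite{cortes}. For a fixed event distribution and a sub-additive sensing function, Sadeghi, Asghar and Smith~\cite{source} obtain a constant-factor guarantee on metric graphs and transfer it to non-convex environments by sampling. In the service applications that motivate these sensing functions, demand also changes and relocation has a cost~\cite{redeploy}. A policy must then react to what it has observed. Tracking laws for time-varying densities~\cite{lee} follow locally optimal configurations and carry no global guarantee.

A natural approach is to control a density of robots. Sensing and travel costs are convex in the density, so good fractional policies can be found by linear programming. The difficulty is to turn such a policy into motions of whole robots, one stage at a time.

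This \emph{online rounding} problem has been studied for the $k$-server problem. It can be solved without loss on the line and circle, a result of T\"urko\u{g}lu presented in~\cite{uber}, and with constant loss on hierarchically separated trees~\cite{bbmn}. For an arbitrary $n$-point metric, tree embeddings~\cite{frt} give a loss of $O(\log n)$ with no extra servers. This is the best general bound we know of. It is also the source of the $O(\log n)$ factor of Dehghani \emph{et al.}~\cite{uber} for correlated stochastic requests. Offline rounding, in which the whole trajectory is known, is used in~\cite{deng,line}. Buchbinder, Levin and Yang~\cite{bly} round fractional clusterings online, but count changes of centres rather than distance.

A separate line of work compares online algorithms with an optimum that knows the future. It includes clustering with movement cost~\cite{chm} and the recent $O(\log^2k)$ bound for randomized $k$-server~\cite{openai}. Our benchmark is a given fractional trajectory, or the best policy with the same information as ours.

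\emph{Contributions:} First, we prove that for points moving in any metric space, the large drops in their nearest-neighbour distances sum to a constant times the total travel (Section~\ref{sec:scale}). Second, we use this inequality to round online with $\lfloor(1+\epsilon)m\rfloor$ robots (Section~\ref{sec:alg}). The loss depends only on $\epsilon$, apart from a single additive travel term proportional to $m\Delta$ (Theorem~\ref{thm:main}). Third, under the same conditions we derive constant-factor adaptive policies for scenario trees (Corollary~\ref{cor:tree}), computable in polynomial time (Section~\ref{sec:time}). The algorithm is centralized, its input must be independent of its random choices, and its constants are very large.

\section{Integral and Fractional Coverage Problems}

\subsection{Integral Policies}
Let $(V,d)$ be a finite metric space of diameter $\Delta$. A configuration $Q:V\to\mathbb Z_{\ge0}$ gives the number of robots on each vertex. The sensing function $f\ge0$ is non-decreasing and sub-additive. At stage $t$ the vertices have weights $w_t\geq 0$, and the sensing cost is
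\[
\mathcal D_t(Q)=\sum_{v}w_t(v)f(d(v,Q)).
\]
For non-negative functions $y,y'$ on $V$ of equal total, let $\|y-y'\|$ be the least cost of transporting $y$ to $y'$. This is a norm on functions of total zero. The \emph{travel} of a trajectory $y_0,\dots,y_T$ is $L(y)=\sum_t\|y_t-y_{t-1}\|$. We will use the inequality
\begin{equation}\label{eq:dipole}
\|g'(\one_{a'}-\one_{b'})-g(\one_a-\one_b)\|\le |g|\big(d(a,a')+d(b,b')\big)+|g'-g|\,d(a',b').
\end{equation}

Uncertain demand is described by a \emph{scenario tree}. Each node represents a history of observations and carries its probability and its weights. A policy assigns a configuration to each node, starting from a given one at the root. Its cost is the expectation of $L(Q)+\sum_t\mathcal D_t(Q_t)$.

\subsection{Fractional Policies}
A fractional configuration is a function $y:V\to\mathbb R_{\ge0}$. A vertex with positive mass is an \emph{atom}. Let $y(x,r)$ be the mass of the closed ball $B(x,r)$, and let
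\[
R(x,\theta)=\min\{r:y(x,r)\ge\theta\}.
\]
We add a subscript $t$ when the time is not clear. Each event is assigned to the nearest unit of mass:
\begin{equation}\label{eq:frac}
\mathcal D_t(y)=\sum_v w_t(v)\int_0^1 f(R(v,s))\,ds .
\end{equation}
This is the usual $k$-median relaxation, and it agrees with the previous definition on integral configurations. An \emph{online rounding} chooses $Q_t$ after seeing only $y_0,\dots,y_t$.

\section{From Travel to Changes of Scale}\label{sec:scale}

A single moving point can approach many others at once, each at a different length scale. The next lemma shows that this does not accumulate over scales. Throughout, $\Lambda=10^4$, and $O(\cdot)$ hides only absolute constants.

Consider finitely many points moving in discrete time. A \emph{visit} of size $r>0$ to a point $p$ is a pair of times $s<s'$ with two properties. At time $s$ no other point is within $\Lambda r$ of $p$. At time $s'$ some other point is within $r$ of $p$.

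\begin{lemma}\label{lem:visit}
Let the points travel a total distance $L$. In any family of visits in which the intervals $(s,s')$ belonging to the same point are disjoint, the sizes sum to at most $2L$.
\end{lemma}

\begin{proof}
Round each size up to a power of $100$. At time $s$ all other points are then farther than $100r$ from $p$. The visits during which $p$ travels more than $r$ have total size at most $L$, and we discard them. Embed the space isometrically in a normed space, and subdivide time so that no step exceeds the smallest size.

An \emph{$r$-shadow} is a forest whose nodes have a time and a position. Each node of time $t>0$ has a parent of time $t-1$ at distance at most $r$. At each time, every node is within $r$ of a moving point, and every moving point is within $r$ of a node. The length of the shadow is the sum of the distances from nodes to their parents.

For the smallest size $r$, the trajectories form an $r$-shadow of length $L$. Let $n_r$ be the number of remaining visits of size $r$. It suffices to turn any $r$-shadow into a $100r$-shadow that is shorter by at least $rn_r$.

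\emph{Pruning.} The \emph{trunk} consists of the roots and of the nodes that have a descending path longer than $r$. Move every other node to the position of its last trunk ancestor. Nodes move by at most $2r$, and no edge gets longer. Each non-root leaf of the trunk saves more than $r$. So we save at least $r$ per \emph{fork}, that is, per node with at least two trunk children.

\emph{A path for each visit.} Fix a visit of size $r$, and let $x$ be the position of $p$ at time $s$. Let $\tau\le s'$ be the first time after $s$ at which another point is within $10r$ of $x$. During $[s,\tau]$ all other points are farther than $9r$ from $x$. So every node of these times is either \emph{inner}, within $4r$ of $x$, or \emph{outer}, farther than $6r$. No edge joins the two kinds, and each time has an inner node.

The arriving point has an outer node within $13r$ of $x$ at time $\tau$. The ancestors of this node back to time $s$ are outer, and the one at time $s$ is farther than $97r$ from $x$. Let $w$ be the last trunk node among this node and its ancestors. It is also within $13r$ of $x$. Let $u$ be the last ancestor of $w$ farther than $40r$ from $x$. The path from $u$ to $w$ is longer than $27r$, lies in $B(x,41r)$, and has times in $(s,\tau]$.

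Paths of different visits of size $r$ are node-disjoint. Otherwise, at the later starting time, the two visited points would be within $83r$ of each other. They would thus be the same point, with overlapping intervals. Hence pruning pays for all visits whose path contains a fork.

\emph{Grafting.} For any other visit, choose an inner node one time step before $w$ and make it the parent of $w$. The new edge has length at most $17r$. Move the nodes strictly between $u$ and $w$, with the non-trunk subtrees hanging from them, to the position of $u$. This saves at least $10r$, provided that the chosen inner node is not moved.

That node is moved by at most one graft, and never by its own. A loopless digraph of out-degree at most one is $3$-colourable, so a third of the grafts can be performed together. They save at least $r$ per remaining visit. Nodes move by at most $82r$, so the result is a $100r$-shadow.\qed
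\end{proof}

Now let $y$ be a fractional trajectory of total mass $\mu$, and put
\[
M=L(y)+\mu\Delta .
\]
We regard the mass as the interval $[0,\mu)$, cut into \emph{particles} $p$ of mass $m_p$ that follow optimal transport plans. A particle is cut further whenever needed, and its pieces inherit its state. In the analysis we use the final subdivision. We also write $p$ for the position of the particle.

Fix $F>0$ and $0<\delta\le1$. A \emph{scale change} of size $r$ for $p$ is a pair of times $s,s'$, in either order, such that for some $\theta\le2$,
\[
y_s(p,\Lambda r)\le\theta F,\qquad y_{s'}(p,r)\ge(\theta+\delta)F .
\]

\begin{lemma}\label{lem:scale}
(a) If the scale changes of each particle occupy time intervals with disjoint interiors, then $\sum m_pr=O(M/\delta)$.

(b) Fix $\theta\le2$. Suppose that for each $t$ we have triples $(\nu,x,\rho)$, where $\nu$ is a measure on particles lying in $B(x,\rho)$ at time $t-1$, and $y_{t-1}(x,\rho)\ge(\theta+\delta)F$. Suppose that the measures of each step together give each particle at most twice its mass. Then, summing over all steps and triples,
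\[
\textstyle\sum|\nu|\,R_t(x,\theta F)=O\big(\sum|\nu|\rho+M/\delta\big).
\]
\end{lemma}

\begin{proof}
(a) Scale so that $F=1$ and cut the particles so that $m_p\le1$. Sample each particle independently with probability $1-e^{-m_p}$. In a scale change, the second ball contains mass at least $\delta$ that was not in the first. With probability at least $(m_p/2)e^{-2}(1-e^{-\delta})$ we sample $p$, nothing else from the first ball, and some of this new mass. The scale change is then a visit, forwards or backwards in time. The expected travel of the sample is at most $L(y)$. Apply Lemma~\ref{lem:visit} in both directions.

(b) Let $g=R_t(x,\theta F)$. We may assume $g>8\Lambda\rho$. A particle of $\nu$ that moves less than $g/4$ in this step satisfies $y_t(p,g/2)<\theta F$ and $y_{t-1}(p,g/(2\Lambda))\ge(\theta+\delta)F$. So each particle of $\nu$ moves at least $g/4$ or has a scale change of size $g/(2\Lambda)$ on $[t-1,t]$. Keep the largest $g$ for each particle and step, and apply (a).\qed
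\end{proof}

\section{Rounding Algorithm on Graphs}\label{sec:alg}

The simplest rounding lets each robot follow an independently chosen particle. Its travel is correct, but its coverage is not.

\begin{example}
Let $y$ keep one unit on each of $m\ge2$ vertices, and let all events occur there. For $f(x)=x$ the fractional cost is zero. With $2m$ independent robots, each of these vertices is empty with probability $(1-1/m)^{2m}\ge1/16$.
\end{example}

\subsection{High-level Idea}
We repair independent sampling. A shortage is rare at a very heavy atom, so we first make all atoms heavy. Stage~I gathers the mass into atoms of mass at least one, using the filtering idea of~\cite{lin}. Stage~II merges atoms in a way that can be undone on whole robots. Stage~III samples robots independently and covers shortages by a flow on a changing tree.

The tree has bounded degree, so a Peierls-type count shows that connected regions of shortage are small. We control the degree by chaining long edges and grouping numerous neighbours, in the spirit of spanner constructions~\cite{chan,elkin}. Lemma~\ref{lem:scale} pays for maintaining these structures.

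\subsection{Detailed Description}
An \emph{object} $u$ has a base $x_u\in V$ and a height $h_u\ge0$. Distinct objects are at distance $d(u,v)=d(x_u,x_v)+h_u+h_v$. Vertices are objects of height zero. Mass or robots placed on an object are at its base. We describe two subroutines and then the three stages. Fix an accuracy $0<\eta\le1/30$.

\medskip\emph{Stations with parameters $F$ and $\delta$.}
Let $0<\delta\le1/30$ and $\theta_i=1+i\delta$, and assume $\mu\ge\theta_7F$. Measure mass in units of $F$. Put $R_i(x)=R(x,\theta_i)$, $A=200\Lambda$ and $K=2000\Lambda^2$.

A station has a fixed centre $a$, a fixed \emph{label} $\sigma\ge0$, and a \emph{bundle} of particles. It dies as soon as its bundle has mass less than one. A \emph{hub} is a station with base $a$ and height $\sigma$. A \emph{core} is a station with height zero and a moving base. For a core, let $\Psi(x)=\sum m_pd(p,x)$, summed over its bundle. A station \emph{serves} $x$ if it is within $KR_1(x)$ of $x$. At each time:
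\begin{enumerate}
\item Remove a particle $p$ from its bundle if any of the following holds:
\begin{itemize}
\item it is farther than $\sigma$ from where it was at the station's birth;
\item $y(p,2A\Lambda\sigma)\le\theta_5$;
\item the station is a core and $y(p,102\sigma)\ge\theta_7$;
\item the station is a hub, $\sigma>0$, and $y(p,\sigma/(2\Lambda))\ge\theta_2$.
\end{itemize}
\item Move the base of each core $u$ to a minimizer of $\Psi(x)+d(x,x_u)/10$.
\item While some $x$ with $R_6(x)>AR_1(x)$ is not served by a core, create a core with centre $x$ and label $R_6(x)/A$. Its bundle is mass $\theta_1$ from $B(x,R_1(x))$, taken from hubs if necessary. Its base minimizes $\Psi$.
\item While some $x$ is not served, choose one with least $R_1(x)$. Create a hub with centre $x$, label $R_1(x)$, and a bundle of mass $\theta_1$ from $B(x,R_1(x))$.
\end{enumerate}
If $u$ dies at time $t$, its \emph{heir} $u'$ is the station at time $t$ nearest to its last position. Its \emph{exit cost} is
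\[
g_u=d(u,u')+\sigma_{u'}+R_t(x_u,\theta_4F).
\]

\emph{Pointers.}
The input consists of \emph{targets} and \emph{agents}, which are objects that are born and die. An agent $u$ has a weight and a label $\sigma_u$, which is zero or a power of two. Its base stays within $\sigma_u$ of its birthplace, and some target is always within $\sigma_u$ of it. Let $C_0\ge8K$ be a fixed power of two, and let $D=4C_0$.

An agent is \emph{free} unless it belongs to a crowd. Whenever free agents with one label $\sigma$ and total weight at least $D$ lie within $5\sigma$ of a vertex $x$, weight exactly $D$ of them form a \emph{crowd} at $x$. The crowd is disbanded when its living members weigh less than $D/2$. A \emph{spell} is a maximal period during which an agent is free, or is in one crowd.

Some free agents with positive label are designated \emph{posts}. The \emph{hosts} are the targets and posts. Put $\rho(v)=0$ for a target and $\rho(v)=\sigma_v$ for a post. A free agent $u$ may point to any host with $\rho(v)\le\sigma_u/32$. Define
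\[
c_u(v)=d(u,v)-16\rho(v),\qquad d^*(v,v')=d(v,v')+\rho(v)+\rho(v')\quad(v\ne v'),
\]
with $d^*(v,v)=0$. At the start of a free spell, $u$ points to a minimizer of $c_u$. Afterwards it points to a minimizer of $c_u(v)+d^*(v,v_{\rm old})/2$. If $v_{\rm old}$ is no longer a host, its last position is used.

\medskip\emph{Stage I: gathering.}
Run stations with $F=1$ and $\delta=\eta$. Each particle also keeps an \emph{anchor} and a radius $r_p$, which are set to its current position and to $R(p,\theta_2)$. They are reset when
\begin{itemize}
\item $p$ is farther than $r_p$ from the anchor, or
\item $y(p,\Lambda r_p)\le\theta_1$, or
\item $r_p>0$ and $y(p,r_p/(2\Lambda))\ge\theta_3$.
\end{itemize}
Let $\sigma_p$ be $K(\Lambda+1)r_p$ rounded up to a power of two. Here and below, zero remains zero.

During each maximal period in which $p$ is in no bundle and is not reset, it is an agent at its anchor, with weight $m_p$ and label $\sigma_p$. The targets are the stations. At the outset, choose $\lfloor\eta\mu\rfloor$ independent uniform points of $[0,\mu)$, called \emph{keepers}. The posts are the free agents with positive label that contain a keeper.

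The output places each particle on its station, on the vertex of its crowd, or on its host. It also places one new unit of mass at the anchor of each keeper.

\medskip\emph{Stage II: merging.}
Here all atoms of the input $y$ have mass at least $\alpha\ge1$, and $\mu\ge2\alpha$. Run stations with $\delta=1/30$ and $F=\alpha/\theta_1$. By Lemma~\ref{lem:station}(e) below, the stations are the atoms. Let $\mu_u$ be the mass of the atom of $u$. A station is \emph{heavy} from any time when $\mu_u\ge\theta_5F$ until $\mu_u<\theta_4F$. Otherwise it is \emph{light}.

While two unmarried light stations satisfy $d(u,v)\le2K\min(\sigma_u,\sigma_v)$, marry them. A marriage ends when a partner dies or becomes heavy. The \emph{sites} are the heavy stations and, for each couple, the vertex where one partner stood at the wedding.

Each unmarried light station, called a \emph{single}, follows the pointer rule with the sites as targets and with no crowds or posts. Two singles pointing to the same site are \emph{parked} at its current vertex. They keep that vertex as their host until one ceases to be single. The other then resumes the rule.

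For a light station, let $z_u$ be the vertex of its couple's site or of its host. The output is $y'$ below. A rounding $Q'$ of $y'$ is later converted to a rounding $Q$ of $y$:
\begin{equation}\label{eq:merge}
y'=y+\sum_{u\text{ light}}\mu_u(\one_{z_u}-\one_{x_u}),\qquad
Q=Q'-\sum_{u\text{ light}}\lfloor\xi\mu_u\rfloor(\one_{z_u}-\one_{x_u}).
\end{equation}
Here $\xi$ is uniform in $[1,1+\eta]$ and is drawn once for the whole algorithm.

\medskip\emph{Stage III: sampling and repair.}
Let $B=c_1/\eta^2$ and $\alpha_*=c_2B/\eta$, with $c_1,c_2$ sufficiently large absolute constants. Here all atoms have mass at least $\alpha_*$, and $\mu\ge2\alpha_*$. Take $\delta=1/30$, $F_0=\alpha_*/\theta_1$ and $F_{j+1}=\theta_2F_j$. Let $J$ be the last index with $\theta_7F_J\le\mu$. Run stations for each $F_j$, $0\le j\le J$. These are the stations of \emph{level} $j$.

For $j<J$, run pointers with the stations of level $j+1$ as targets. The agents of level $j$ have weight one and are of two kinds:
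\begin{itemize}
\item the stations of level $j$, with label $2K^2\sigma$ rounded up to a power of two;
\item one \emph{captain} for each crowd of level $j-1$, at the crowd's vertex, with $C_0$ times the label of its members.
\end{itemize}
Every free agent with positive label is a post. Stations and captains are called \emph{nodes}. Each spell of an agent of level $j$ defines an \emph{edge} of level $j$. Its tail is the agent, and its head is the agent's captain or current host. Let $\ell_e$ be the distance between its ends, and put $\omega_e=(j+1)B$.

For $1\le j\le J$, set aside a share $\beta_j=2(j+1)B/F_j$ of each particle. By the choice of $c_2$, these shares sum to at most $\eta/8$. Share $j$ is held by the station of level $j$ whose bundle contains the particle, if there is one. All other mass is held by the station of level $0$ at the particle's position. Let $a(v)$ be the mass held by $v$.

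Draw $N=\lfloor(1+4\eta)\mu\rfloor$ independent \emph{tokens} uniformly from the mass, once. Let $\tok(v)$ count the tokens held by $v$, and let $\lambda=N/\mu\in[1+3\eta,2]$.

For a flow $\varphi$ directed from heads to tails, let $\net(\varphi)(v)$ be the net inflow at $v$. Put
\[
a'=a-\net(\omega),\qquad b=\lambda a-\tok-\eta a' .
\]
Let $\bar\varphi$ be the previous flow on surviving edges, and zero on new edges. The new flow minimizes
\begin{equation}\label{eq:lp}
\sum_e\ell_e\big(|\varphi_e|+\tfrac12|\varphi_e-\bar\varphi_e|\big)\quad\text{subject to}\quad\net(\varphi)\ge b .
\end{equation}
Ties are broken by least $\sum|\varphi_e|$. Finally, with $\chi$ uniform in $[0,1]$ and drawn once, put
\[
n_e=\lfloor\varphi_e-\lambda\omega_e-\chi\rfloor,\qquad Q=\tok+\net(n).
\]

\section{Analysis of the Algorithm}

\subsection{Stations and Pointers}

\begin{lemma}\label{lem:station}
The stations have the following properties.
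\begin{enumerate}
\item[(a)] Bundles are disjoint and have mass in $[F,\theta_1F]$. The ball $B(x_u,K\sigma_u)$ contains the bundle, every base that $u$ ever has, and mass at least $\theta_5F$.
\item[(b)] Every $x$ has a station within $KR(x,\theta_1F)$.
\item[(c)] $\sigma_u\le d(u,v)$ for distinct stations, and $\sigma_u\le d(u,x)+R(x,\theta_7F)$ for all $x$.
\item[(d)] The labels, travel and exit costs of all stations sum to $O(M/(\delta^3F))$.
\item[(e)] If all atoms always have mass at least $\theta_1F$, then there is exactly one station at each atom, of height zero, and no other station. If $\sigma_u>0$, the atom of $u$ has mass less than $\theta_7F$. A particle entering or leaving the atom of a surviving station $u$ moves at least $\sigma_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $F=1$. By step~1, the bundle of a station lies in $B(a,2\sigma)$, and $y(a,(2A\Lambda+2)\sigma)>\theta_5$. For a core we also have
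\begin{equation}\label{eq:iso}
y(a,100\sigma)<\theta_7<4/3 .
\end{equation}

The base of a core satisfies $\Psi(x_u)\le\Psi(x)+d(x,x_u)/10$ for all $x$. Suppose that $B(x,r)$ holds mass at least $0.8$ of the bundle, and that $s=d(x,x_u)\ge2r$. Then $0.8(s-2r)-0.24s\le s/10$, so $s\le4r$. In particular, $d(a,x_u)\le8\sigma$.

It follows that if $y(x,r)\ge\theta_1$ and $B(x,r)$ meets the bundle of a core, then $d(x,x_u)\le11r$. For $r\ge\sigma$ this is the triangle inequality. For $r<\sigma$, inequality~\eqref{eq:iso} shows that the ball holds mass at least $\theta_1+1-\theta_7\ge0.8$ of the bundle. Hence no new station takes particles from a core.

A new hub of label $\sigma$ has $R_6(a)\le A\sigma$. If its bundle met that of an older hub $h$, step~1 would give $\sigma_h\le2\Lambda(A+1)\sigma$, and $h$ would serve $a$. So bundles are disjoint. Each new station serves its centre. This proves (a) and (b).

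For a hub, (c) follows from its height. If the second claim of (c) failed for a core, its ball $B(a,100\sigma)$ would contain mass $\theta_7$. If the first failed, the station with the larger label would be a core, and its ball would contain both bundles. Both contradict~\eqref{eq:iso}.

For (d), consider a particle $p$ of a new bundle. It has $y(p,(A+1)\sigma)\ge\theta_6$. For a core it also has $y(p,(A-2)\sigma)<\theta_6$. For a hub with $\sigma>0$ it has $y(p,\sigma/2)<\theta_1$, since otherwise the station already serving $p$ would serve $a$. So each removal in step~1 comes with travel at least $\sigma$, or with a scale change of size at least $\sigma/(2\Lambda)$, during the membership.

A dying station has lost mass at least $\delta$, and at most $\mu$ stations survive to the end. By Lemma~\ref{lem:scale}(a), the labels of cores sum to $O(M/\delta^2)$. A particle taken by a new core $w$ from a hub $h$ has $\sigma_h\le2\Lambda(A+1)\sigma_w$, as above. So the labels of hubs sum to $O(M/\delta^3)$.

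In step~2, $\Psi$ falls by at least a tenth of the distance moved. It starts below $2\sigma$ and rises only through particle motion. This bounds the travel.

Lemma~\ref{lem:scale}(b), applied to the bundles of dying stations, bounds the terms $R_t(x_u,\theta_4)$. By (b), it also bounds the distances to heirs. It remains to consider heirs $w$ with $\sigma_w>d(u,w)+K\sigma_u$. Such a $w$ is a core, and the old bundle of $u$ lay in $B(a_w,9\sigma_w)$ at time $t-1$. If mass $1/3$ of that bundle has left $B(a_w,100\sigma_w)$, its travel pays for $\sigma_w$. Otherwise~\eqref{eq:iso} shows that $w$ is newborn and that $u$ is the only such station, so $\sigma_w$ is charged once.

For (e), every atom has a station at distance zero by (b). These stations serve all vertices, so every hub has label zero. By~\eqref{eq:iso}, the ball $B(a,100\sigma)$ of a core contains exactly one atom. This atom holds the bundle, so it is the base. Two stations at one atom would both be hubs by (c), which step~4 prevents. The remaining claims follow from~\eqref{eq:iso}.\qed
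\end{proof}

For a host $v$ of time $t-1$, define its \emph{wear} at step $t$ as follows. If $v$ is still a host, the wear is its displacement. Otherwise it is $\rho(v)$ plus the distance from its last position to the nearest target at time $t$.

\begin{lemma}\label{lem:pointer}
Let $Y$ be the sum of weight times label over all agents.
\begin{enumerate}
\item[(a)] The labels of all crowds sum to at most $2Y/D$. The sum of weight times label over all spells is $O(Y)$.
\item[(b)] A free agent $u$ is within $5\sigma_u$ of its host. During a free spell, the $d^*$-lengths of its jumps sum to at most a constant times the sum of $\sigma_u$, its travel, and the wear of its hosts while it points to them.
\item[(c)] For a host $v$, list by increasing label the free agents $w$ with $\sigma_w>0$, $\sigma_w\ge32\rho(v)$ and $d(w,v)\le5\sigma_w$. The weight pointing to $v$ is at most $6D$ plus the weight preceding the first post of the list. If there is no post, the whole list is counted.
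\end{enumerate}
\end{lemma}

\begin{proof}
(a) Members of total weight at least $D/2$ die in a given crowd or remain in it to the end. A crowd starts spells of total weight at most $2D$.

(b) By the triangle inequality, the chosen host $v$ satisfies
\begin{equation}\label{eq:stable}
c_u(v)\le c_u(v')+d^*(v,v')/2
\end{equation}
for every permitted $v'$. Taking a target within $\sigma_u$ gives $d(u,v)\le3\sigma_u+33\rho(v)\le5\sigma_u$.

The value of $c_u$ at the current host starts at most $\sigma_u$ and is never below $-\sigma_u/2$. Compare the new choice with the old host or, if that is gone, with the target nearest to it. The increase in this value plus half the jump is then at most a constant times the sum of the displacement of $u$ and the wear. Summing proves (b).

(c) All agents with positive label that point to $v$ are in the list. Let $w$ be its first post. If one of them had $\sigma_u\ge32\sigma_w$, then
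\[
c_u(w)+d^*(v,w)/2-c_u(v)\le(5-16+\tfrac12+4)\sigma_w<0,
\]
contradicting~\eqref{eq:stable}. So, apart from those preceding $w$, the agents pointing to $v$ have at most six labels, including zero. The crowd rule limits each label to weight $D$.\qed
\end{proof}

\subsection{Gathering and Merging}

\begin{lemma}\label{lem:gather}
The output $y'$ of Stage~I has constant total mass at most $(1+\eta)\mu$. All its atoms have mass at least one, every $x$ has an atom within $KR(x,1+\eta)$, and $\E L(y')=O(M/\eta^4)$.
\end{lemma}

\begin{proof}
Each station holds mass at least one and each crowd at least $D/2$. Each post has the new unit of its keeper. Together with Lemma~\ref{lem:station}(b), this gives all claims except the last.

Each reset with $r_p>0$ comes with travel or a scale change of size $\Omega(r_p)$. Thus $\sum m_p\sigma_p$, over all settings of the labels, is $O(M/\eta)$. A station is always within $\sigma_p$ of the anchor. While $p$ is in the bundle of $u$, Lemma~\ref{lem:station}(a) and the third reset rule give $\sigma_p=O(\sigma_u)$. An agent starts at a setting of its label or just after a membership. Hence $Y=O(M/\eta^3)$ in Lemma~\ref{lem:pointer}.

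During a spell or membership, a particle is placed within a constant times the corresponding label of its true position. So all transitions between spells and memberships cost $O(M/\eta^3)$. The same bound holds for moving stations with their bundles and, in expectation, for moving the new units.

It remains to bound the wear of each host times the weight pointing to it. Stations, labels and crowds do not depend on the keepers. In a fixed list, the expected mass before the first of $k$ independent keepers is at most $\mu/(k+1)$. By Lemma~\ref{lem:pointer}(c), the expected weight pointing to a station is $O(1/\eta)$. The same holds for a post, conditionally on its own keeper.

The total wear of stations is $O(M/\eta^3)$. A post has wear only at the end of a spell. That wear is at most its old label, plus the displacement of its anchor, plus its current label. Its expected total is also $O(M/\eta^3)$. Lemma~\ref{lem:pointer}(b) completes the proof.\qed
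\end{proof}

\begin{lemma}\label{lem:merge}
In Stage~II, all atoms of $y'$ have mass at least $1.09\alpha$, and $L(y')=O(M)$. If $Q'\ge\lfloor\xi y'\rfloor$ at all times, then $Q\ge\lfloor\xi y\rfloor$ at all times, and $\E L(Q)\le\E L(Q')+O(M/\eta)$.
\end{lemma}

\begin{proof}
An atom of $y'$ contains a heavy station or two light ones, and $\theta_4/\theta_1>1.09$. The inequality for $Q$ holds because the floor function is superadditive.

By Lemma~\ref{lem:station}(e), summing over steps and surviving stations,
\begin{equation}\label{eq:mass}
\textstyle\sum\sigma_u|\mu_u(t)-\mu_u(t-1)|\le2L(y).
\end{equation}
Consecutive switches between light and heavy require a change of $F/30$ in $\mu_u$. So the labels, counted once per birth or switch, sum to $O(M/F)$. Married partners have labels within a factor $2K$, by Lemma~\ref{lem:station}(c). The same bound therefore holds when weddings and ends of marriages are also counted.

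Every light $u$ has a site within $K_0\sigma_u$, for a sufficiently large absolute constant $K_0$. Indeed, $\mu_u<\theta_5F$, so another station $w$ is within $K\sigma_u$, and $\sigma_w\le K\sigma_u$. If $w$ is heavy, it is a site. If it is light and $\sigma_w<\sigma_u/2$, use induction on the label. Otherwise $u$ or $w$ is married, and that couple's site suffices. In particular, $d(x_u,z_u)=O(\sigma_u)$.

The argument of Lemma~\ref{lem:pointer}(b) applies to singles, since during parking $c_u$ changes only by their own motion. Between steps, a site has at most one unparked single, and a parking place has two.

A host disappears only when some station $u$ within $O(\sigma_u)$ of it dies, switches or marries. Each such occurrence removes at most one host. A site is then within $O(\sigma_u)$ of that host, or within $O(\sigma_u+g_u)$ if $u$ died, by applying the previous paragraph to the heir. Thus the points $z_u$ travel $O(M/F)$ in total.

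Now apply~\eqref{eq:dipole} and~\eqref{eq:mass} to~\eqref{eq:merge}, using $\mu_u=O(F)$ for light stations. For $Q$, note that if $1\le s\le s'\le2s$, then
\[
\E\big(\lfloor\xi s'\rfloor-\lfloor\xi s\rfloor\big)\le\sum_{k\le2s'}\frac{k/s-k/s'}{\eta}=O\Big(\frac{s'-s}{\eta}\Big).
\]
This gives both travel bounds.\qed
\end{proof}

\subsection{Sampling and Repair}

In this subsection, labels are those of Stage~III. Lemma~\ref{lem:station}(c) and (d) hold for them up to constants. The heir of a dying captain of level $j$ is the nearest station of level $j$. Its exit cost is defined as for stations, with $\theta_7$ in place of $\theta_4$.

For an edge present at time $t-1$ or $t$, its \emph{budget} $r_e(t)$ is the sum of:
\begin{itemize}
\item the displacements of its ends and the $d^*$-length of any jump of its head;
\item the label of its tail, if the edge appears or disappears;
\item the label and exit cost of any end that dies.
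\end{itemize}

\begin{lemma}\label{lem:tree}
The edges form a tree of degree at most $14D$, independent of the tokens and rooted at the only node of level $J$. From a node $v$ of level $j<J$, the path to the root reaches level $j+1$ within length $7\sigma_v$. A captain of level $j$ has mass at least $2F_j$ within distance equal to its label. The budgets of the edges of level $j$ sum to $O(M/F_j)$.
\end{lemma}

\begin{proof}
Since $\theta_1F_{j+1}\le\theta_4F_j$, each station of level $j<J$ has a target within its label. If it dies, a target is within a constant times its exit cost.

For an agent $v$ of level $j$, define a measure $\nu_v$. For a station it is the bundle. For a captain it is half the sum of the measures of its members. Bundles of one level are disjoint, so the measures $\nu_v$ of level $j$ give each particle at most twice its mass. By induction, $|\nu_v|\ge F_j$ and $\nu_v$ lies within $\sigma_v$ of $x_v$.

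A captain whose members have label $\sigma$ has $|\nu_v|\ge DF_{j-1}/4\ge4F_j$, all within $8\sigma$. So $y(x_v,8\sigma)\ge2F_j$. As $\mu<2F_J$, this forces $j<J$, and a target lies within $8K\sigma\le\sigma_v$. The same inequality $\mu<2F_J$ shows that level $J$ has exactly one station.

A crowd member is within $7\sigma_v$ of its captain. From a free agent, the path passes through posts whose labels fall by factors of at least $32$, and then reaches a target. Together with Lemma~\ref{lem:pointer}(b) and (c), this gives the tree, the length bound and the degree bound.

Let $Y_j$ be the sum of the labels of level $j$. Lemmas~\ref{lem:station}(d) and~\ref{lem:pointer}(a) give $Y_j\le O(M/F_j)+Y_{j-1}/2$, so $Y_j=O(M/F_j)$. Apply Lemma~\ref{lem:scale}(b) to the dying captains, with $\nu_v$ scaled down to mass $4F_j$. Their radii $R_t(x_v,\theta_7F_j)$ sum to $O(M/F_j)$. By Lemma~\ref{lem:station}(b) and (c), so do their exit costs and their distances to targets. The budget bound now follows from Lemma~\ref{lem:pointer} and the bounded degree.\qed
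\end{proof}

A station of level $j$ holds at least $2(j+1)B$, and a captain is the head of at least $D/2$ edges. Hence every node of level $j$ satisfies
\begin{equation}\label{eq:ballast}
a'(v)\ge(j+1)B,\qquad a'(v)\ge a(v)/2 .
\end{equation}
Since $\sum_v b(v)=-\eta\mu$, program~\eqref{eq:lp} is feasible. A node is \emph{tight} if its constraint holds with equality.

A connected set $Z$ of n nodes is \emph{deficient} if $b(Z)\ge0$. Let $W(v)$ be the largest value of $a'(Z)/B$ over deficient sets containing $v$, and zero if there is none.

\begin{lemma}\label{lem:zone}
The component of tight nodes containing a tight node $v$ is deficient, and all its levels are less than $W(v)$. A flow entering $v$ along an edge is at most $4BW(v)$. For any absolute constant $C$, taking $c_1$ large gives $\E\,C^{W(v)}\le2$, even conditionally on the position of one token.
\end{lemma}

\begin{proof}
No flow enters a node that is not tight. Otherwise a small reduction would be feasible, would not increase~\eqref{eq:lp}, and would improve the tie-break. So no flow leaves a tight component $Z$, and $b(Z)=\net(\varphi)(Z)\ge0$. The claim about levels follows from~\eqref{eq:ballast}.

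If flow enters $v$, let $Z$ consist of $v$ and the nodes reachable from it along the flow. They are tight, and no flow leaves $Z$. So $Z$ is deficient, and the entering flow is at most $b(Z)\le2a(Z)\le4a'(Z)$.

A fixed $Z$ is deficient only if $\tok(Z)$ is at least $\eta a'(Z)$ below its mean $\lambda a(Z)\le4a'(Z)$. Ignoring one token lowers the mean by at most $1\le\eta a'(Z)/2$. By Chernoff's bound, the probability is at most $e^{-\eta^2a'(Z)/32}$.

Counting depth-first walks, at most $(14D)^{2n}$ connected sets of size $n$ contain $v$. Also $a'(Z)/B\ge|Z|$. Therefore, for large $c_1$,
\[
\E\,C^{W(v)}\le1+\sum_{n\ge1}(14D)^{2n}\big(Ce^{-c_1/32}\big)^n\le2 .
\]\qed
\end{proof}

Let $P\ge0$ be optimal multipliers of the constraints in~\eqref{eq:lp}. By linear programming duality, $P$ vanishes at nodes that are not tight, and it changes by at most $\frac32\ell_e$ along an edge. Tree distances can be far larger than true distances. The next lemma shows that nearby nodes nevertheless have similar prices.

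\begin{lemma}\label{lem:price}
Let $u,v$ be nodes with $d(u,v)\le r$, where any captain among them has label at most $r$. Assume one of the following:
\begin{enumerate}
\item[(i)] their levels are equal;
\item[(ii)] the node of higher level has label at most $r$;
\item[(iii)] their levels are consecutive, and the lower node has label at most $r$.
\end{enumerate}
Then $|P(u)-P(v)|\le C^{W(u)+W(v)}\,r$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Assume $P(v)>P(u)$, so that $v$ is tight. Let $l<W(v)$ be the highest level in its tight component. Let $u_k$ and $v_k$ be the first nodes of level $k$ on the two paths to the root, where these exist.

We show by induction that, as long as the paths have not met, these nodes have labels $O(C^kr)$ and are reached within path length $O(C^kr)$. By Lemma~\ref{lem:tree}, it suffices to bound the labels at level $k$, given the distances there.

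A captain is either a starting node or has $C_0$ times the label of its predecessor. So consider a station.

Suppose only one path has reached level $k$. In case~(iii), the station is the lower starting node. In case~(ii), mass at least $\theta_5F_{k+1}\ge\theta_7F_k$ lies within $r$ of the higher node, and Lemma~\ref{lem:station}(c) applies.

Suppose both $u_k$ and $v_k$ exist and are distinct. If both are stations, use the first claim of Lemma~\ref{lem:station}(c). If one is a captain, it has mass $2F_k$ nearby, and we use the second claim. This completes the induction.

If $u_k=v_k$ for some $k\le l$, then the tree distance from $v$ to $u$ is $O(C^lr)$. Otherwise $l<J$, and the path from $v$ meets a node of price zero no later than $v_{l+1}$. In both cases $P(v)-P(u)=O(C^{l+1}r)$. Since $W(v)\ge l+1\ge1$, enlarging $C$ finishes the proof.\qed
\end{proof}

\begin{lemma}\label{lem:repair}
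Stage~III gives configurations of $N$ robots with $Q_t\ge(1+\eta)y_t$ at all times, and $\E L(Q)=O(M)$.
\end{lemma}

\begin{proof}
\emph{Feasibility.} Each $n_e$ is rounded down by less than two, and each node is the tail of at most one edge. Therefore
\[
Q(v)>\tok(v)+\net(\varphi)(v)-\lambda\net(\omega)(v)-2\ge(\lambda-\eta)a'(v)-2\ge0 .
\]
The station of level $0$ at an atom $z$ has $a'(v)\ge(1-\eta/4)y(z)$. So it receives at least $(1+\eta)y(z)$ robots.

\emph{Change of the flow.} Fix a step $t$. Extend the prices $P$ of time $t$ to the nodes that have just died, by giving each the price of its heir. Put
\[
\mathcal E_t=\big\langle P,\ (b_t-\net_t(\bar\varphi))-(b_{t-1}-\net_{t-1}(\varphi_{t-1}))\big\rangle .
\]
Evaluate the Lagrangian of~\eqref{eq:lp} at $\bar\varphi$, and use the feasibility of $\varphi_{t-1}$. This gives
\begin{equation}\label{eq:prox}
\sum_e\ell_e|\varphi_e|+\tfrac12\sum_e\ell_e|\varphi_e-\bar\varphi_e|\le\sum_e\ell_e|\bar\varphi_e|+\mathcal E_t .
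\end{equation}
The term $\mathcal E_t$ is a sum of transferred amounts times price differences. The nodes involved do not depend on the tokens. By Lemma~\ref{lem:zone} and H\"older's inequality, the factors $C^W$ in Lemma~\ref{lem:price} contribute only a constant in expectation. There are two kinds of transfers.

First, an edge may appear, disappear or change its head. The amount is at most $|\varphi_e(t-1)|+\omega_e$. After replacing dead nodes by their heirs, Lemma~\ref{lem:price} applies with $r=O(r_e(t))$. Indeed, the tail and any post or captain involved have labels of this order, as do heirs. The other possible endpoints are stations one level above the edge. By Lemmas~\ref{lem:tree} and~\ref{lem:zone}, the expected total is
\begin{equation}\label{eq:levels}
O\Big(\sum_j(j+1)B\,M/F_j\Big)=O(M).
\end{equation}

Second, a share of a particle may change its holder, together with any token in it. Let the particle move a distance $s$, and let $z$ be the station of level $0$ at its new position. We compare both holders with $z$.
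\begin{itemize}
\item For an old or new holder $h$ of level $j\ge1$, case~(ii) applies with $r=O(s+\sigma_h+g_h)$, where $g_h$ is omitted if $h$ is alive. A particle enters and leaves a given bundle at most once. These terms sum to $O(\sum_j\beta_jM)=O(M)$.
\item For an old holder of level $0$, case~(i) applies. If it died, its heir is within $2s$ of $z$. If it survives, it is within $s$ plus its own displacement of $z$, and it moves only if its atom has mass $O(F_0)$. These terms also sum to $O(M)$.
\end{itemize}
A share contains on average at most twice its mass in tokens. By the conditional form of Lemma~\ref{lem:zone}, tokens satisfy the same bounds. Hence $\E\sum_t\mathcal E_t=O(M)$.

Each $\ell_e$ grows by at most $r_e(t)$ in a step, and $\E|\varphi_e|=O(B)$. Initially there are $O(\mu/F_0)$ edges, so $\E\sum_e\ell_e|\varphi_e|=O(\mu\Delta)$. Summing~\eqref{eq:prox} over time yields
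\begin{equation}\label{eq:flow}
\E\sum_t\sum_e\ell_e|\varphi_e-\bar\varphi_e|=O(M).
\end{equation}

\emph{Travel.} The distances bounded above, together with Lemma~\ref{lem:station}(d), show that the tokens travel $O(M)$ in expectation. Apply~\eqref{eq:dipole} to each term of $\net(n)$. We have $\E|n_e|=O(\omega_e)$, so moving, creating and deleting edges costs at most~\eqref{eq:levels}. On a surviving edge, the absolute change in $n_e$, averaged over $\chi$, equals $|\varphi_e-\bar\varphi_e|$. Its cost is bounded by~\eqref{eq:flow}.\qed
\end{proof}

\subsection{Approximation Factor}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$ and $m\ge1$. On every finite metric space there is a randomized online rounding with $\lfloor(1+\epsilon)m\rfloor$ robots that has the following guarantees for every trajectory $y$ of total mass $m$ independent of its random choices.
\begin{enumerate}
\item[(a)] With certainty, $d(v,Q_t)\le K\,R_t(v,1-\epsilon/30)$ for all $v$ and $t$. Consequently,
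\[
\mathcal D_t(Q_t)\le(30K/\epsilon)\,\mathcal D_t(y_t)
\]
for all weights and all non-decreasing sub-additive sensing functions.
\item[(b)] $\E L(Q)\le(2/\epsilon)^{O(1)}\,(L(y)+m\Delta)$. The same bound covers the move from any prescribed starting positions.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=\epsilon/30$. Multiply $y$ by $1+7\eta$ and apply Stage~I. Since $(1+7\eta)(1-\eta)\ge1+\eta$, Lemma~\ref{lem:gather} gives an atom of mass at least one within $KR_t(v,1-\eta)$ of each $v$. The total mass is now $\mu\le(1+7\eta)(1+\eta)m$.

Starting from $\alpha=1$, repeat Stage~II until $\alpha\ge\alpha_*$ or $\mu<2\alpha$. This takes $O(\log(1/\eta))$ repetitions, each of which multiplies $M$ by a constant.

If $\mu<2\alpha$, there is a single atom, and we keep $N=\lfloor(1+4\eta)\mu\rfloor$ robots on it. Otherwise we apply Stage~III with fresh randomness. Either way, the result dominates the floor of $\xi$ times the last trajectory.

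Convert back through~\eqref{eq:merge}. By Lemma~\ref{lem:merge}, each atom produced by Stage~I receives a robot. We have $N\le\lfloor(1+\epsilon)m\rfloor$, and any spare robots stay still. This proves the distance bound.

The integral in~\eqref{eq:frac} is at least $\eta f(R_t(v,1-\eta))$, and $f(Kr)\le Kf(r)$. This proves (a). Lemmas~\ref{lem:gather}, \ref{lem:merge} and~\ref{lem:repair} give (b), and the initial move costs at most $2m\Delta$. Every stage uses only the past and present of its input.\qed
\end{proof}

\begin{corollary}\label{cor:tree}
For any scenario tree, let $\mathrm{OPT}$ be the cost of the best adaptive policy with $m$ robots. One linear program and the rounding above give a policy with $\lfloor(1+\epsilon)m\rfloor$ robots and expected cost at most $(2/\epsilon)^{O(1)}(\mathrm{OPT}+m\Delta)$. The same holds for the $k$-server problem with $k=m$ and requests given by a scenario tree.
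\end{corollary}

\begin{proof}
As in~\cite{uber}, write a linear program with a fractional configuration and an assignment of events at each node, and a transport plan on each arc. Its optimum is at most $\mathrm{OPT}$. Along the realized scenario, its solution is independent of the rounding, so Theorem~\ref{thm:main} applies. For $k$-server, require unit mass at each request $v$. Then $R_t(v,1-\epsilon/30)=0$, so a robot is at $v$.\qed
\end{proof}

\begin{corollary}
On any finite metric, a deterministic $c$-competitive fractional $k$-server algorithm yields a randomized algorithm with $\lfloor(1+\epsilon)k\rfloor$ servers that is $(2/\epsilon)^{O(1)}c$-competitive. The comparison is with the $k$-server optimum on oblivious request sequences, up to an additive constant.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the fractional algorithm's trajectory.\qed
\end{proof}

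\begin{remark}[Continuous environments]
Take a non-convex environment with geodesic distance and a probability distribution of events at each stage. Sample it with dispersion $\zeta$, as in~\cite{source}, including the starting positions. Any continuous policy can be simulated online on the samples: move each robot's copy to the nearest sample whenever the two are more than $3\zeta$ apart. This at most doubles the travel and adds $O(f(\zeta))$ to each stage's sensing cost. Corollary~\ref{cor:tree} therefore gives cost at most $(2/\epsilon)^{O(1)}(\mathrm{OPT}+m\Delta+Tf(\zeta))$, where $\mathrm{OPT}$ is now the continuous optimum.
\end{remark}

\section{Time Complexity}\label{sec:time}

Fix $\epsilon$ and assume rational input. The algorithm then has a constant number of stages, and Stage~III has $O(\log(2m))$ levels.

In one time step, a stage computes a transport plan and creates polynomially many stations and crowds. Selecting a prescribed mass cuts at most one particle, so the number of particles is polynomial in $|V|$, $m$ and $t$. Each rule minimizes over vertices or current hosts. Program~\eqref{eq:lp} is a minimum-cost flow problem, and it has an optimal solution over the common denominator of its demands and of $\bar\varphi$. The random real numbers can be revealed bit by bit as comparisons require.

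Each step therefore takes expected polynomial time. The policy of Corollary~\ref{cor:tree} can be computed and run in expected time polynomial in $m$ and in the sizes of the graph and the scenario tree.

\section{Conclusion}

Any fractional coverage policy that is independent of the rounding can be followed online by $\lfloor(1+\epsilon)m\rfloor$ robots, with a loss depending only on $\epsilon$ and one additive travel term proportional to $m\Delta$. The proof rests on an inequality for moving points that holds in every metric space. We have not shown that a constant loss is possible with exactly $m$ robots, by a deterministic algorithm, or with communication only between neighbours.

\end{document}
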